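# Tight Volume Bounds for Decentralized Zeroth-Order Convex Optimization on Well-Positioned Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents on a connected network who minimize an average of stochastic convex $L$-Lipschitz objectives over a convex body $\mathcal X\subset\mathbb R^d$, with one two-point query per agent in each of $T$ rounds. For $nT\ge d$, we prove that every algorithm has worst-case error at least $cLd\operatorname{vol}(\mathcal X)^{1/d}/\sqrt{nT}$. Conversely, every convex body has a volume-preserving linear image on which this bound is attained up to an absolute constant. No linear map is needed if the isometry group of the body is irreducible, so the minimax error on the simplex is $\Theta(L/\sqrt{nT})$. The matching method does not know $L$. It chooses its query directions, needs $T$ to exceed a polynomial in $d,n,L,1/L$, and is not computationally efficient. With uniformly random directions, as in D-POEM, every method asymptotically loses a factor of at least order $\sqrt{\log d}$ on the simplex. The geometric step also gives a reverse Faber–Krahn inequality.

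**Keywords:** Gradient-free optimization · Minimax lower bounds · Decentralized convex optimization.

## 1 Introduction

In decentralized zeroth-order optimization, agents share a domain, sample values of their private objectives, and exchange messages along a graph. Chen and Rogozin [9] extended the parameter-free method POEM [21] to this setting. For their algorithm D-POEM they state the rate
$$\widetilde{\mathcal O}\Big(\frac{LD_{\mathcal X}\sqrt d}{(1-\sigma)\sqrt T}\Big),$$
where $D_{\mathcal X}$ is the diameter and $1-\sigma$ the spectral gap, and they ask for lower bounds. We use this rate only as a benchmark. Our question is how far it can be improved on a given domain, up to absolute constants.

For one agent and the Euclidean ball, the rate $LD_{\mathcal X}\sqrt{d/T}$ is optimal [12,24]. Lower bounds on $\ell_p$ balls appear in [12], and in [16] for almost surely Lipschitz samples. Dorn et al. [11] give geometric lower bounds that match known rates on non-Euclidean balls up to logarithms. On the simplex, Shamir's mirror descent bound [24] is $O(L\log d/\sqrt T)$. In linear bandits, a Gaussian width governs non-adaptive identification, and adaptive sampling can do better [19].

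The Gaussian width is also a natural guess here, and it is an asymptotic lower bound for the uniformly random directions of D-POEM. However, it can exceed the true constant by an unbounded factor. We show that on well-positioned domains the correct invariant is the volume. Two difficulties arise in the upper bound: the noise covariance depends on the query point, and a general body has no obvious regularizer that avoids logarithmic losses.

Our contributions are as follows.

- We prove a lower bound of order $Ld\operatorname{vol}(\mathcal X)^{1/d}/\sqrt{nT}$ for every convex body, every network and all $nT\ge d$.
- We match it, for polynomially large $T$ and freely chosen directions, on a volume-preserving linear image of every convex body. For bodies with irreducible isometry group we match it on the body itself. For bodies invariant under coordinate sign changes, the minimax error in the same regime is $\Theta(L\max_{\mathcal X}\|x\|_1/\sqrt{nT})$.
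- We derive both directions from one geometric lemma. Applied to the domain, it gives the hard instance. Applied to a polar body, it controls a regularizer defined by a ground-state energy.

Several ingredients have precedents. The position in Lemma 1 is a penalized form of Bobkov's maximal Gaussian measure position [4], and Lemma 3 adapts Stam's convolution argument [25]. The hard functions follow [2], with an integration by parts used in [13]. The regularizer is an analogue of the entropic barrier [6]. Sampling in the geometry of a regularizer goes back to [1], and removing a logarithm by changing the regularizer to [3]. Network delay is hidden by mini-batching [10].

## 2 Problem Setup

The agents solve
$$\min_{x\in\mathcal X}f(x):=\frac1n\sum_{i=1}^n\mathbb E\,F_i(x;\xi_i).$$
Fix a minimizer $x^\star$ and put $f^\star=f(x^\star)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

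**Assumption 1.** The known set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior.

**Assumption 2.** Every sample $F_i(\cdot;\xi_i)$ is convex and $L$-Lipschitz on $\mathbb R^d$ in the Euclidean norm, and its values are integrable.

**Assumption 3.** In each round, agent $i$ may choose $x,y\in\mathbb R^d$ and observe $F_i(x;\xi_i)$ and $F_i(y;\xi_i)$ for one fresh independent sample. It then exchanges messages with its neighbors in a known connected graph.

A lower-dimensional domain is treated inside its affine hull. Assumption 3 gives each agent the oracle of [12,21]. It includes the queries of D-POEM, whose directions are uniform on the sphere. Computation and message size are unrestricted.

Let $\mathcal E_T(\mathcal X)$ be the minimax value of $\max_i\mathbb Ef(\hat x_i)-f^\star$ over randomized algorithms, where $\hat x_i\in\mathcal X$ is the output of agent $i$ after $T$ rounds.

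Call a random vector $W$ *smooth* if it has a compactly supported $C^\infty$ density $p$. Its Fisher information matrix is $\mathcal I(W)=\int\nabla p\nabla p^\top/p$. Write $\mathcal K^\circ$ for the polar of $\mathcal K$, and $Z$ for a standard Gaussian vector. Define
$$\nu(\mathcal X)=d\operatorname{vol}(\mathcal X)^{1/d},\qquad w(\mathcal X)=\mathbb E\max_{x\in\mathcal X}\langle Z,x\rangle,$$
$$\rho(\mathcal X)=\inf\{r>0:\ \mathcal I(W)\preceq r^2I\text{ for some smooth }W\in(\mathcal X-\mathcal X)^\circ\}.$$
Taking $W$ with independent smooth coordinates on a cube inside the polar gives
$$\rho(\mathcal X)\le C\max_{x,y\in\mathcal X}\|x-y\|_1\le CD_{\mathcal X}\sqrt d.\tag{1}$$

A body is *irreducible* if the linear parts of its isometries have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.

## 3 Method

The method first finds a subspace $V$ along which $f$ is nearly flat, and locates $x^\star$ accurately in the remaining directions. Convexity then forces the noise along $V$ to be almost independent of the query point. The method estimates this noise and builds a regularizer adapted to it.

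The agents work in *batches* of $3n$ rounds. The root of a spanning tree broadcasts an instruction, each agent makes $n$ queries, and the results are summed along the tree. A batch therefore contains $n^2$ queries. For a small absolute constant $c_0$, set
$$K=\lfloor T/(9n)\rfloor,\quad \kappa=K^{-c_0},\quad \tau=K^{-2/5},\quad s=K^{-1/5},\quad \mu=K^{-2}.$$

We rescale space and values so that $D_{\mathcal X}=1$, which preserves $L$. We then multiply all oracle answers by $\kappa^{1/4}$. Neither operation uses $L$. Write
$$\delta_F(x,u)=\tfrac12\big(F(x+u)-F(x-u)\big).$$

For $\|e\|\le1$, the subroutine $\mathrm{Push}(e)$ runs projected stochastic gradient descent on $f-\tau\langle e,\cdot\rangle$ and returns the average iterate. It uses $J=\lceil K^{9/10}\rceil$ batches, stepsize $1/(d\sqrt J)$, and the usual spherical two-point estimator with radius $1/K$.

**Algorithm 1.**

1. Set $x_0=\mathrm{Push}(0)$ and $m=0$.
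2. Let $V$ be the span of the eigenvectors of $G=\sum_{i\le m}b_ib_i^\top$ with eigenvalue at least $\kappa^2$. Call $\mathrm{Push}(e)$ for each vector $e$ in an orthonormal basis of $V^\perp$, and for their negatives. If a call returns $x$ with $\langle e,x-x_0\rangle>2\kappa$, increase $m$ by one, set $b_m=x-x_0$, and repeat this step.
3. Let $\Pi,\Pi^\perp$ be the projections onto $V,V^\perp$. Put
$$\bar x=x_0+\frac{\sum_{i\le m}b_i}{2m+2},\qquad y(x)=(1-s)x+s\bar x,$$
$$\mathcal Y=\{x\in\mathcal X:\|\Pi^\perp(x-x_0)\|\le3\sqrt d\,\kappa\}.$$
Let $\tilde F_i(x)$ equal $F_i(x)$ with probability $\kappa$, and $F_i(y(x))$ otherwise.
4. Fix an orthonormal basis $(e_j)$ of $V$. For $j\le l$, estimate the two means of $K^2\delta_{F_i}(\bar x,(e_j\pm e_l)/(2K))^2$ from $\lceil\sqrt K\rceil$ batches each. Their difference is $\hat S_{jl}=\hat S_{lj}$. Extend $\hat S$ by zero on $V^\perp$ and set
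$$\Sigma_0=3n^{-2}\hat S+5\kappa I,\qquad \Sigma=\Sigma_0+6\Pi^\perp.$$
5. Compute $\lambda_0,\Phi,\Gamma_x$ as defined below, and set $\eta=(\lambda_0K)^{-1/2}$.
6. For $k=1,\dots,K$, let $x_k$ minimize $\Phi(x)+\eta\sum_{j<k}\langle g_j,x\rangle$ over $\mathcal Y$. Let $g_k$ be the batch average of
$$\mu^{-1}\delta_{\tilde F_i}(x_k,\mu u)\,\Gamma_{x_k}u,\qquad u=\sqrt d\,\Gamma_{x_k}^{-1/2}v,$$
with an independent uniform unit vector $v$ for each query.
7. Broadcast $\hat x=K^{-1}\sum_k[(1-\kappa)y(x_k)+\kappa x_k]$.

If Steps 1–4 would exceed $K$ batches, or if $\Sigma$ is not positive definite, the method returns any feasible point.

For Step 5, let
$$\Omega=\Big\{\theta:\ \|\theta\|<1/\kappa,\ \max_{x\in\mathcal Y}|\langle\theta,x-x_0\rangle|<4\Big\},$$
and define the ground-state energy
$$\Lambda(z)=\min_{\varphi\in H_0^1(\Omega),\ \|\varphi\|_2=1}\int_\Omega\big(\nabla\varphi^\top\Sigma\nabla\varphi-\langle z,\theta\rangle\varphi^2\big)\,d\theta.\tag{2}$$
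Put $\lambda_0=\Lambda(0)$ and $\Phi(x)=-\Lambda(\lambda_0(x-x_0))/\lambda_0$. The function $\Phi$ is convex, being a supremum of affine functions. Let $\varphi_x$ be the minimizer at $z=\lambda_0(x-x_0)$, and let $\Gamma_x$ be the covariance matrix of the density $\varphi_x^2$.

## 4 Main Result

The proofs are collected in Appendix A. We start with the geometric fact behind both bounds: after a linear map that keeps its volume radius bounded, a symmetric body supports an almost Gaussian vector.

**Lemma 1 (Gaussian position).** *Let $\mathcal K\subset\mathbb R^d$ be an origin-symmetric convex body. There are a positive definite matrix $A$ with $\operatorname{vol}(A\mathcal K)^{1/d}\le C$ and a $1$-Lipschitz map $U:\mathbb R^d\to A\mathcal K$ with symmetric Jacobian such that*
$$\mathbb EU(Z)=0,\qquad \mathbb E\,(I-\nabla U(Z))^2\preceq I/32.$$
*If $\mathcal K$ is irreducible, $A$ can be taken to be a multiple of $I$.*

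Say that $\mathcal X$ *nearly contains a box of size $M$* if, for some origin and orthonormal coordinates, there are $a_j>0$ with $\sum_ja_j=M$ and
$$\mathbb E\min_{x\in\mathcal X}\sum_j|x_j-\varepsilon_ja_j|\le M/4,$$
where the $\varepsilon_j$ are independent uniform signs. Lemma 1 has the following two consequences.

**Lemma 2 (Large box).** *Every convex body $\mathcal X$ nearly contains a box of size at least $c\,\nu(\mathcal X)$.*

**Lemma 3 (Smooth density).** *In the setting of Lemma 1, some smooth $W\in2A\mathcal K$ satisfies $\mathcal I(W)\preceq2I$.*

A box is hard because a single query cannot be informative about many of its sides.

**Lemma 4 (Boxes are hard).** *If $\mathcal X$ nearly contains a box of size $M$, then*
$$\mathcal E_T(\mathcal X)\ge \frac{LM}{512\sqrt{\max\{nT,d\}}}.$$

We turn to the algorithm. In the next two lemmas $L$ is the Lipschitz constant after rescaling, and we assume, with $C$ large,
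$$D_{\mathcal X}=1,\qquad L\le1,\qquad \kappa\le L^2/(Cd^3n^2),\qquad \log K\le1/\kappa.\tag{3}$$
The notation $O_*(\cdot)$ hides a factor $\kappa^{-C}$ whose exponent is absolute and independent of $c_0$. Only finitely many such factors occur. We fix $c_0$ last, so that each is at most $K^{1/100}$.

Let $\bar{\mathbb E}$ average over the agent and its sample. Put $\tilde f=\bar{\mathbb E}\tilde F$ and $\Delta(x)=f(x)-f^\star+2\tau$.

**Lemma 5 (Frozen noise).** *Under (3), Steps 1–4 use at most $K$ batches. With probability at least $1-1/K$,*
$$x^\star\in\mathcal Y,\quad f(\bar x)\le f^\star+2\tau,\quad \Sigma_0\succeq2\kappa I,\quad \operatorname{tr}\Sigma_0\le CL^2/n^2,$$
*and for all $x\in\mathcal X$ and $\|u\|\le1/K$,*
$$\delta_{\tilde f}(x,u)^2+n^{-2}\,\bar{\mathbb E}\,\delta_{\tilde F}(x,u)^2\le u^\top\Sigma u+O_*(\Delta(x)/s)\|u\|^2.\tag{4}$$

It remains to control the range and curvature of the regularizer. Write $D_\Phi$ for its Bregman divergence.

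**Lemma 6 (Ground-state regularizer).** *On the event of Lemma 5, $\lambda_0\le C\rho(\mathcal X)^2L^2/n^2$. For every $x\in\mathcal Y$:*

1. *$|\Phi(x)-\Phi(x_0)|\le4$ and $\operatorname{tr}(\Sigma\Gamma_x^{-1})\le36\lambda_0$.*
2. *$\lambda_0,\Sigma,\Gamma_x$ and their inverses have norm $O_*(1)$.*
3. *With $Q_x=\lambda_0\Gamma_x\Sigma^{-1}\Gamma_x$, for all $h$ and all $\|\zeta\|\le K^{-1/4}$,*
$$\langle\zeta,h\rangle-D_\Phi(x+h,x)\le\tfrac12\zeta^\top Q_x^{-1}\zeta.$$

We can now state the main theorems, in the original units.

**Theorem 1 (Volume lower bound).** *Under Assumptions 1–3,*
$$\mathcal E_T(\mathcal X)\ge\frac{cL\,\nu(\mathcal X)}{\sqrt{\max\{nT,d\}}}.$$

**Theorem 2 (Parameter-free upper bound).** *Under Assumptions 1–3, if $T\ge T_0:=(2dn\max\{L,1/L\})^C$, then Algorithm 1 satisfies*
$$\mathbb Ef(\hat x)-f^\star\le\frac{CL\,\rho(\mathcal X)}{\sqrt{nT}}.$$

**Theorem 3 (Tight rates).** *Let Assumptions 1–3 hold and $T\ge T_0$.*

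1. *There is a linear map $B$ of determinant one, depending only on $\mathcal X$, such that $\mathcal E_T(B\mathcal X)\asymp L\nu(\mathcal X)/\sqrt{nT}$.*
2. *If $\mathcal X$ is irreducible, this holds with $B=I$.*
3. *If $\mathcal X$ is invariant under coordinate sign changes, then $\mathcal E_T(\mathcal X)\asymp L\max_{x\in\mathcal X}\|x\|_1/\sqrt{nT}$.*

The freedom to choose directions cannot be dropped.

**Proposition 1 (Uniform directions).** *Restrict the queries to pairs $x\pm rv$, where $x\in\mathcal X$, $r>0$, and $v$ is a uniform unit vector independent of the past. The resulting minimax error satisfies*
$$\liminf_{T\to\infty}\sqrt{nT}\,\mathcal E_T^{\rm unif}(\mathcal X)\ge \frac{L\,w(\mathcal X)}{8\pi}.$$

**Remark 1.** Using the square root of the density in Lemma 3 as a test function bounds the first Dirichlet eigenvalue by $\lambda_1(2A\mathcal K)\le d/2$. Thus every origin-symmetric convex body has a linear image $\mathcal K'$ with
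$$\lambda_1(\mathcal K')\operatorname{vol}(\mathcal K')^{2/d}\le Cd.$$
This is the reverse Faber–Krahn inequality conjectured by Naor [20]. We have not seen this argument elsewhere, but we make no priority claim for the inequality.

Solving Theorems 1 and 3 for $T$ gives the complexity.

**Corollary 1 (Query complexity).** *Let $\mathcal X$ be irreducible and $L^2\nu(\mathcal X)^2/(n\varepsilon^2)\ge CT_0$. Under Assumptions 1–3, the number of rounds needed for expected error $\varepsilon$, at one query per agent per round, is*
$$T_\varepsilon\asymp\frac{L^2d^2\operatorname{vol}(\mathcal X)^{2/d}}{n\varepsilon^2}.$$

## 5 Examples

All the domains below are irreducible in their affine hulls. The table gives orders of magnitude for $d,p\ge2$. The last two volumes are taken from [8,23].

| Domain | D-POEM factor $D_{\mathcal X}\sqrt d$ | Uniform directions, at least $w$ | Minimax factor $\nu$ |
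|---|---|---|---|
| Euclidean unit ball | $\sqrt d$ | $\sqrt d$ | $\sqrt d$ |
| Simplex or unit $\ell_1$ ball | $\sqrt d$ | $\sqrt{\log d}$ | $1$ |
| Doubly stochastic $p\times p$ matrices | $p^{3/2}$ | $p\sqrt{\log p}$ | $p$ |
| Nuclear-norm unit ball, $p\times p$ | $p$ | $\sqrt p$ | $\sqrt p$ |

On the Euclidean ball, which is used in the experiments of [9], the stated dependence on dimension cannot be improved. On the simplex it disappears from the rate once $T\ge T_0$. In every row, the factor $1/(1-\sigma)$ is then replaced by $1/\sqrt n$.

## 6 Conclusion and Discussion

For polynomially large horizons and up to absolute constants, no convex body is easier for two-point optimization than a ball of the same volume. Every body has a volume-preserving linear image that is as easy as that ball. These statements hold on every connected network, and the upper bound needs no knowledge of the Lipschitz constant.

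*Discussion.* Some condition on the position is necessary, since a thin box can have small volume and a large $\ell_1$ radius. We do not determine the constant for every body in every position. Algorithm 1 uses a spanning tree instead of gossip and solves $d$-dimensional eigenvalue problems. The exponent in $T_0$ is also large. Efficient gossip methods with the same rate, and the smallest horizon at which it holds, remain open.

## A Proofs

### A.1 Auxiliary results

We use the following known facts. Let $\gamma$ be the standard Gaussian measure.

**(F1) Slicing [18].** The uniform distribution on a convex body of volume one has $\det(\operatorname{Cov})^{1/d}\le C$.

**(F2) Contraction [7].** For a convex body $\mathcal K$, the Brenier map from $\gamma$ to $\gamma(\cdot\mid\mathcal K)$ is the gradient of a convex function and is $1$-Lipschitz.

**(F3) Volumes [5,22].** We have $\operatorname{vol}(\mathcal X-\mathcal X)\le4^d\operatorname{vol}\mathcal X$. For an origin-symmetric convex body, $(\operatorname{vol}\mathcal K\operatorname{vol}\mathcal K^\circ)^{1/d}\ge c/d$.

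**(F4) Scores.** Let $W$ be smooth, with score $S_W=-\nabla\log p(W)$. If $\mathbb E\nabla g(W)=\mathbb E[g(W)S]$ for all test functions $g$, then $S_W=\mathbb E[S\mid W]$, so $\mathcal I(W)\preceq\mathbb ESS^\top$. The same holds one direction at a time. In particular, adding an independent vector does not increase directional Fisher information. For a density $\varphi^2$ with $\varphi\in H_0^1(\Omega)$, the Cramér–Rao inequality reads $\operatorname{Cov}^{-1}\preceq4\int\nabla\varphi\nabla\varphi^\top$.

**(F5) Smoothing [15].** Let $g$ be Lipschitz and $H$ positive definite. If $b$ and $v$ are uniform on the unit ball and sphere, then
$$\nabla\mathbb Eg(x+Hb)=dH^{-1}\mathbb E[\delta_g(x,Hv)v].$$

**(F6) Ground states [14,17].** The lowest eigenvalue (2) is simple and depends analytically on $z$.

### A.2 Geometric lemmas

**Proof of Lemma 1.** Normalize $\operatorname{vol}\mathcal K=1$. For positive definite $A$, let
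$$\Psi(A)=\log\gamma(A\mathcal K)-\tfrac1{32}\log\det A.$$
If $\mathcal K$ lies in the ball of radius $r$ and $A$ has eigenvalues $\alpha_j$, then $\gamma(A\mathcal K)\le\prod_j\min\{1,r\alpha_j\}$. Hence $\Psi\to-\infty$ when an eigenvalue tends to zero or infinity, and $\Psi$ has a maximizer $A$.

Let $A_0$ be the multiple of $\operatorname{Cov}(\mathcal K)^{-1/2}$ with determinant one. By (F1), $\int_{\mathcal K}\|A_0x\|^2dx\le Cd$. Jensen's inequality gives $\Psi(A_0)\ge-Cd$. Since $\gamma\le1$ and $\Psi(A)\ge\Psi(A_0)$, we get $\log\det A\le32Cd$. This is the volume bound.

In terms of $Q=A^2$,
$$\Psi=\tfrac{31}{64}\log\det Q+\log\int_{\mathcal K}e^{-x^\top Qx/2}dx-\tfrac d2\log2\pi.$$
Stationarity in $Q$ says that the centered measure $\gamma(\cdot\mid A\mathcal K)$ has covariance $\frac{31}{32}I$.

If $\mathcal K$ is irreducible, every symmetric matrix commuting with its isometries is scalar, so $A_0=I$. In this case maximize over scalar $A$ only. The volume bound is unchanged. Stationarity determines the trace of the covariance, which is scalar and therefore again equals $\frac{31}{32}I$.

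Let $U$ be the map in (F2) for $A\mathcal K$, and put $H=\nabla U(Z)$. Then $0\preceq H\preceq I$. The Gaussian Poincaré inequality gives $\mathbb EH^2\succeq\operatorname{Cov}U(Z)=\frac{31}{32}I$. Finally, $(I-H)^2\preceq I-H^2$. ∎

**Proof of Lemma 2.** The convolution $1_{\mathcal X}*1_{\mathcal X}$ has integral $(\operatorname{vol}\mathcal X)^2$ and is supported on $2\mathcal X$. We can therefore choose the origin so that $\mathcal K=\mathcal X\cap(-\mathcal X)$ has volume at least $2^{-d}\operatorname{vol}\mathcal X$.

Apply Lemma 1 and choose coordinates with $A^{-1}=\operatorname{diag}(t_j)$. By the arithmetic–geometric mean inequality,
$$\sum_jt_j\ge d(\det A)^{-1/d}\ge c\,\nu(\mathcal X).$$
The vector $X=A^{-1}U(Z)$ lies in $\mathcal X$. The Poincaré inequality applied to $U_j(Z)-Z_j$ gives $\mathbb E|X_j-t_jZ_j|\le t_j/\sqrt{32}$.

Put $\varepsilon=\operatorname{sign}Z$ and $a_j=\sqrt{2/\pi}\,t_j$. The point $X^\varepsilon=\mathbb E[X\mid\varepsilon]$ lies in $\mathcal X$, and Jensen's inequality gives
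$$\mathbb E|X_j^\varepsilon-\varepsilon_ja_j|\le\sqrt{\pi/64}\,a_j\le a_j/4.\qquad∎$$

**Proof of Lemma 3.** Suppose $W'\in2A\mathcal K$ is smooth, with score $S'$ and $\mathcal I(W')\preceq jI$. Take $Z$ independent of $W'$ and set
$$W=U(Z)+W'/2.$$
This vector is smooth and lies in $2A\mathcal K$. Write $H=\nabla U(Z)$ and $R=I-H$. Integration by parts in $Z$ and in $W'$, respectively, gives
$$\mathbb E[H\nabla g(W)]=\mathbb E[g(W)Z],\qquad \mathbb E[R\nabla g(W)]=2\,\mathbb E[g(W)RS'].$$
Thus (F4) applies with $S=Z+2RS'$. Since $S'$ is centered and independent of $Z$,
$$\mathcal I(W)\preceq I+4j\,\mathbb ER^2\preceq(1+j/8)I.$$
Start from any smooth vector in $2A\mathcal K$ and iterate. The map $j\mapsto1+j/8$ contracts to $8/7$, so $j\le2$ after finitely many steps. ∎

### A.3 Lower bounds

We give all agents the same oracle. A centralized algorithm with $N=nT$ sequential queries can simulate the network, so it suffices to treat that case. Let $\xi_0,\dots,\xi_d$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density is $C^1$ and has Fisher information $\pi^2$.

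**Proof of Lemma 4.** Let $\chi_j(t)$ be the projection of $t$ onto $[-a_j,a_j]$. Put $\omega_j=a_j/M$ and $\epsilon=L/(64\sqrt{\max\{N,d\}})$. For $v\in[-1,1]^d$, define
$$f_v(x)=\epsilon\sum_j\Big(\frac{1+v_j}2|x_j-a_j|+\frac{1-v_j}2|x_j+a_j|\Big)
=\epsilon\sum_j\big(\max\{|x_j|,a_j\}-v_j\chi_j(x_j)\big),$$
$$F_v(x;\xi)=f_v(x)+\frac L2\Big(M\xi_0+\sum_j\sqrt{\omega_j}\,\xi_jx_j\Big).$$
Every sample is convex and $L$-Lipschitz. Draw $v$ uniformly. Evaluating at the point of $\mathcal X$ nearest in $\ell_1$ to $(a_j\operatorname{sign}v_j)_j$ gives
$$\mathbb E\min_{\mathcal X}f_v\le\epsilon(M/2+M/4).\tag{5}$$

*Information in one query.* For a query $(x,y)$, the noise is $\frac L2H\xi$, where the two-row matrix $H$ has columns $M(1,1)^\top$ and $\sqrt{\omega_j}(x_j,y_j)^\top$. Let $P$ project onto its row space, so that $HP=H$ and $\operatorname{tr}P\le2$.

On $\{x_j,y_j\}$, the function $\chi_j$ agrees with an affine function $\alpha_j+\beta_jt$ with $|\alpha_j|\le a_j$ and $|\beta_j|\le1$. For points on opposite sides of zero, the bound on $\alpha_j$ follows by interpolation. For points on the same side, it holds because $\chi_j$ is odd, and concave and nondecreasing on $[0,\infty)$.

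The derivative of the mean answer with respect to $v_j$ is therefore $\frac L2HPb_j$, where
$$b_j=-\frac{2\epsilon}L\Big(\frac{\alpha_j}Me_0+\frac{\beta_j}{\sqrt{\omega_j}}e_j\Big).$$
Changing $v_j$ has the same effect as translating $\xi$ along $Pb_j$. By data processing, the answer has Fisher information at most $\pi^2\|Pb_j\|^2$ about $v_j$. Moreover,
$$\sum_j\omega_j\|Pb_j\|^2\le\frac{8\epsilon^2}{L^2}(1+\operatorname{tr}P)\le\frac{24\epsilon^2}{L^2}.$$

*Information in the transcript.* Conditional Fisher information adds over adaptive queries. The information $I_j(v)$ of the transcript about $v_j$ thus satisfies
$$\sum_j\omega_jI_j(v)\le24\pi^2N\epsilon^2/L^2\le1/16.$$
Let $g_j(v)=\mathbb E[\chi_j(\hat x_j)\mid v]$. By Cauchy–Schwarz, $|\partial_jg_j|\le a_j\sqrt{I_j}$. Integration by parts on $[-1,1]$ and another application of Cauchy–Schwarz give
$$\sum_j\mathbb E[v_jg_j]=\sum_j\mathbb E\Big[\frac{1-v_j^2}2\,\partial_jg_j\Big]\le\frac12\Big(\sum_j\frac{a_j^2}{\omega_j}\Big)^{1/2}\cdot\frac14=\frac M8.$$
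Hence $\mathbb Ef_v(\hat x)\ge7\epsilon M/8$. By (5), the average error is at least $\epsilon M/8$. ∎

**Proof of Proposition 1.** Normalize $L=1$. Draw $\theta\sim N(0,I)$, put $\epsilon=1/(4\pi\sqrt N)$, and let
$$F(x;\xi)=-\epsilon\langle\theta,x\rangle+\frac1{2\sqrt d}\sum_{j\ge1}\xi_jx_j+M\xi_0.$$
The query centers are bounded. For fixed $N$, as $M\to\infty$, the half-sums of the answers can be replaced by pure noise with vanishing error in total variation. We may thus assume that the algorithm sees only the directions $v_t$ and the difference quotients
$$-\epsilon\langle\theta,v_t\rangle+\frac{\langle\xi_t,v_t\rangle}{2\sqrt d}.$$

The likelihood score in $\theta$ is $S=\sum_ts_tv_t$. The summands are centered and i.i.d., and $\mathbb E[s_t^2\mid v_t]\le4\pi^2d\epsilon^2$. Hence $\operatorname{Cov}S\preceq I/4$. The law of $\sqrt Ns_tv_t$ depends on neither $N$ nor $\theta$. Gaussian integration by parts and the central limit theorem give
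$$\mathbb E\langle\theta,\hat x\rangle=\mathbb E\langle S,\hat x\rangle\le\mathbb E\max_{x\in\mathcal X}\langle S,x\rangle\le w(\mathcal X)/2+o(1).$$
The average error is therefore at least $\epsilon(w(\mathcal X)/2-o(1))$. Instances with $\epsilon\|\theta\|>1/2$ contribute $o(\epsilon)$, and all others are $1$-Lipschitz. ∎

### A.4 Noise and regularizer

**Proof of Lemma 5.** *Localization.* The estimates used by Push have norm at most $d+1$. By (F5), the standard regret bound for projected gradient descent, and Azuma's inequality, a call has optimization error $O_*(K^{-9/20})\le\kappa\tau$ with probability at least $1-K^{-2}$. Its output $x$ then satisfies
$$f(x)\le f^\star+2\tau,\qquad\langle e,x^\star-x\rangle\le\kappa.\tag{6}$$

Appending a vector $b$ in Step 2 multiplies $\det(\kappa^2I+G)$ by
$$1+b^\top(\kappa^2I+G)^{-1}b\ge1+\frac{\langle e,b\rangle^2}{e^\top(\kappa^2I+G)e}\ge3.$$
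Thus $3^m\le(1+m/\kappa^2)^d$, and $m=O_*(1)$. Steps 1–4 use $O_*(K^{9/10})\le K$ batches.

Assume that all calls succeed. At termination, (6) gives $|\langle e,x^\star-x_0\rangle|\le3\kappa$ on a basis of $V^\perp$, so $x^\star\in\mathcal Y$.

Every point $\bar x+\sum_it_ib_i$ with $\|t\|\le1/(2m+2)$ is a convex combination of outputs of Push. Let $B_V$ be the unit ball of $V$. By the definition of $V$, the ball $\bar x+\frac\kappa{2m+2}B_V$ consists of such points. It therefore lies in $\mathcal X$, and $f\le f^\star+2\tau$ on it.

*The samples are almost affine along $V$.* Fix $x\in\mathcal X$, and put $y=y(x)$, $z=(y+\bar x)/2$ and $r=s\kappa/(2m+2)$. Both $y+rB_V$ and $\bar x+rB_V$ lie in $\mathcal X$. On them,
$$f^\star\le f\le f^\star+\Delta(x).\tag{7}$$
For a sample $F$, choose $p\in\partial F(z)$ and let $R=F-F(z)-\langle p,\cdot-z\rangle\ge0$. For $b\in rB_V$,
$$R(y+b)+R(\bar x-b)=F(y+b)+F(\bar x-b)-2F(z),$$
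and the right side has mean at most $2\Delta(x)$. Let $M_F$ be its sum over $b=\pm re_j$. Then $\bar{\mathbb E}M_F\le4d\Delta(x)$.

By convexity, $0\le R\le M_F$ on the balls of radius $r/\sqrt d$ along $V$ centered at $y$ and $\bar x$. On the concentric balls of half that radius, $R$ is therefore Lipschitz with constant
$$\ell=\min\{2,\,2\sqrt dM_F/r\},\qquad\text{where}\quad \bar{\mathbb E}\ell+\bar{\mathbb E}\ell^2=O_*(\Delta(x)/s).$$
These smaller balls have radius greater than $1/K$.

Define $q=\sum_jK\delta_F(\bar x,e_j/K)e_j$, which does not depend on $x$, and $S=\bar{\mathbb E}qq^\top$. We have $\|q-\Pi p\|\le\sqrt d\,\ell$. Since $F$ is $1$-Lipschitz, for $\|u\|\le1/K$,
$$|\delta_F(y,u)-\langle q,u\rangle|\le2\sqrt d\,\ell\|u\|+\|\Pi^\perp u\|.\tag{8}$$
Likewise, (7) and convexity give
$$|\delta_f(y,u)|\le\min\{1,2\Delta(x)/r\}\|u\|+\|\Pi^\perp u\|.\tag{9}$$
The sample $\delta_{\tilde F}(x,u)$ equals $\delta_F(y,(1-s)u)$ except with probability $\kappa$, and its absolute value is always at most $\|u\|$. By (8) and (9), the left side of (4) is at most
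$$3n^{-2}u^\top Su+2\kappa\|u\|^2+6\|\Pi^\perp u\|^2+O_*(\Delta(x)/s)\|u\|^2.\tag{10}$$

*Estimating $S$.* Take $x=\bar x$, so that $\Delta(x)/s\le4K^{-1/5}$. From $\|q\|\le L+\sqrt d\,\ell$ we get $\operatorname{tr}S\le2L^2+\kappa$. By (8) and polarization, $\hat S_{jl}$ has bias $O_*(K^{-1/5})$. Hoeffding's inequality gives $\|\hat S-S\|\le\kappa$ with probability at least $1-K^{-2}$.

On this event $\Sigma_0\succeq3n^{-2}S+2\kappa I$, so (10) implies (4). Also, by (3),
$$\operatorname{tr}\Sigma_0\le6L^2/n^2+11d\kappa\le CL^2/n^2.$$
The total failure probability is $O_*(K^{-2})\le1/K$. ∎

**Proof of Lemma 6.** *The energy $\lambda_0$.* Write $\rho=\rho(\mathcal X)$. Since $\mathcal X-\mathcal X$ contains a unit vector, the Cramér–Rao inequality gives $\rho\ge1$. Choose a smooth $W\in(\mathcal X-\mathcal X)^\circ$ with $\mathcal I(W)\preceq2\rho^2I$.

We first bound its support. Let $W'$ be independent of $W$, with i.i.d. coordinates from a fixed smooth density on $[-1,1]$. Set
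$$W_1=W-\mathbb E[W\mid W+W']=\mathbb E[W'\mid W+W']-W'.$$
Then $W_1\in2(\mathcal X-\mathcal X)^\circ$ and $\|W_1\|\le2\sqrt d$. The joint density of $(W,W+W')$ is $p_W(\theta)p_{W'}(t-\theta)$, which shows that $W_1$ is smooth. Integration by parts at fixed $t$ shows that (F4) applies with $S=S_W-S_{W'}$. Hence $\mathcal I(W_1)\preceq C\rho^2I$.

Next let $W''$ be independent, with i.i.d. coordinates from the same density in a basis of $V^\perp$. Put $W_2=W_1+W''/(3d\kappa)$. For $x\in\mathcal Y$ we have $|\langle W_2,x-x_0\rangle|\le3$, and $\|W_2\|<1/\kappa$. So $W_2$ is supported in $\Omega$. By (F4),
$$\mathcal I(W_2)\preceq C\rho^2I,\qquad\operatorname{tr}(\Pi^\perp\mathcal I(W_2))\le Cd^3\kappa^2.$$
Use the square root of its density in (2). Lemma 5 and (3) yield
$$\lambda_0\le\tfrac14\operatorname{tr}(\Sigma\mathcal I(W_2))\le C\rho^2\operatorname{tr}\Sigma_0+Cd^3\kappa^2\le C\rho^2L^2/n^2.$$

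*Parts 1 and 2.* For $x\in\mathcal Y$, the potential in (2) has absolute value at most $4\lambda_0$. Hence $|\Phi(x)-\Phi(x_0)|\le4$ and $\int\nabla\varphi_x^\top\Sigma\nabla\varphi_x\le9\lambda_0$. The Cramér–Rao inequality gives $\operatorname{tr}(\Sigma\Gamma_x^{-1})\le36\lambda_0$.

Part 2 follows from this inequality, the bounds $\Gamma_x\preceq\kappa^{-2}I$ and $2\kappa I\preceq\Sigma\preceq CI$, and (1).

*Part 3.* Put $z=\lambda_0(x-x_0)$, $\Gamma=\Gamma_x$ and $\bar\theta=\int\theta\varphi_x^2$. By (F6), $\Phi$ is differentiable, and $\nabla\Phi(x)=\bar\theta$. Let $\mathcal Q_z$ denote the integral in (2). Testing the eigenvalue equation against $g^2\varphi_x$ gives, for smooth $g$,
$$\mathcal Q_z(g\varphi_x)=\Lambda(z)\int g^2\varphi_x^2+\int\nabla g^\top\Sigma\nabla g\,\varphi_x^2.$$
Take $g=1+\langle a,\theta-\bar\theta\rangle$ and use $g\varphi_x$ as a test function at $z+\lambda_0h$. This gives
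$$D_\Phi(x+h,x)\ge\frac{2h^\top\Gamma a-\lambda_0^{-1}a^\top\Sigma a+\int\langle h,\theta-\bar\theta\rangle\langle a,\theta-\bar\theta\rangle^2\varphi_x^2}{1+a^\top\Gamma a}.$$
Choose $a=\lambda_0\Sigma^{-1}\Gamma h$. By Part 2 and $\|\theta\|<1/\kappa$, for $\|h\|\le K^{-1/8}$,
$$D_\Phi(x+h,x)\ge h^\top Q_xh-O_*(\|h\|^3)\ge\tfrac12h^\top Q_xh.$$

The concave function $h\mapsto\langle\zeta,h\rangle-D_\Phi(x+h,x)$ vanishes at zero. For $\|\zeta\|\le K^{-1/4}$ it is negative on the sphere $\|h\|=K^{-1/8}$, and hence also outside it. Inside the sphere it is at most $\frac12\zeta^\top Q_x^{-1}\zeta$. ∎

### A.5 Proofs of the main theorems

**Proof of Theorem 1.** Combine Lemmas 2 and 4. ∎

**Proof of Theorem 2.** The rescaled Lipschitz constant is $\kappa^{1/4}L$. It satisfies (3) when $T\ge T_0$ and the exponent in $T_0$ is large enough. The claimed bound is homogeneous under both rescalings, so we work with the rescaled problem. The algorithm uses at most $6nK+n\le T$ rounds.

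Condition on an outcome of Steps 1–4 in the event of Lemma 5. Let $H_k(x)=\Phi(x)+\eta\sum_{j<k}\langle g_j,x\rangle$. Optimality of $x_k$ gives $H_k(x)\ge H_k(x_k)+D_\Phi(x,x_k)$ on $\mathcal Y$. Since $\|\eta g_k\|=O_*(K^{-1/2})$, Lemma 6 yields
$$\min_{\mathcal Y}H_{k+1}\ge\min_{\mathcal Y}H_k+\eta\langle g_k,x_k\rangle-\tfrac{\eta^2}2g_k^\top Q_{x_k}^{-1}g_k.$$
Summing and comparing with $x^\star\in\mathcal Y$, we obtain
$$\sum_k\langle g_k,x_k-x^\star\rangle\le\frac8\eta+\frac\eta2\sum_kg_k^\top Q_{x_k}^{-1}g_k.\tag{11}$$

Let $\mathbb E_k$ condition on the past. By (F5), $\mathbb E_kg_k$ is the gradient of an average of $\tilde f$ over an ellipsoid of radius at most $1/K$. Therefore
$$\langle\mathbb E_kg_k,x_k-x^\star\rangle\ge\tilde f(x_k)-\tilde f(x^\star)-2/K\ge\tilde f(x_k)-f^\star-2s\tau-2/K.\tag{12}$$

For the second moment, note that $(\Gamma_xu)^\top Q_x^{-1}(\Gamma_xu)=u^\top\Sigma u/\lambda_0$. Split $g_k$ into its mean and $n^2$ independent centered terms, and apply Jensen's inequality to the mean. Then (4) gives
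$$\begin{aligned}
\mathbb E_k\,g_k^\top Q_{x_k}^{-1}g_k
&\le\mathbb E_u\Big[\big(\delta_{\tilde f}(x_k,\mu u)^2+n^{-2}\bar{\mathbb E}\delta_{\tilde F}(x_k,\mu u)^2\big)\frac{u^\top\Sigma u}{\mu^2\lambda_0}\Big]\\
&\le\lambda_0^{-1}\mathbb E_u(u^\top\Sigma u)^2+O_*(\Delta(x_k)/s)\\
&\le C\lambda_0+O_*(\Delta(x_k)/s).
\end{aligned}\tag{13}$$
The last step uses the spherical moment bound $\mathbb E(u^\top\Sigma u)^2\le3(\operatorname{tr}\Sigma\Gamma_{x_k}^{-1})^2$ and Lemma 6.

Put $\mathcal R=K^{-1}\sum_k\mathbb E\tilde f(x_k)-f^\star$. Since $\tilde f(x)=(1-\kappa)f(y(x))+\kappa f(x)$, we have
$$\Delta(x)\le(\tilde f(x)-f^\star)/\kappa+2\tau.$$
Substituting into (11)–(13) gives
$$\mathcal R\le C\sqrt{\lambda_0/K}+O_*(K^{-3/10})\,\mathcal R+O_*(K^{-3/5}).$$
The coefficient of $\mathcal R$ on the right is at most $1/2$, and $\lambda_0^{-1}=O_*(1)$. By convexity and Lemma 6,
$$\mathbb Ef(\hat x)-f^\star\le\mathcal R\le C\sqrt{\lambda_0/K}\le\frac{C\rho L}{n\sqrt K}\le\frac{C\rho L}{\sqrt{nT}}.$$
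The failure event adds at most $1/K$. This is absorbed because $\rho\ge1$ and $L/n\ge\sqrt\kappa$. ∎

**Proof of Theorem 3.** Apply Lemmas 1 and 3 to $\mathcal K=(\mathcal X-\mathcal X)^\circ$. Write $2A=\alpha B^{-1}$, where $\alpha>0$ and $B$ is positive definite with determinant one. By Lemma 1 and (F3),
$$\alpha\le C\operatorname{vol}(\mathcal K)^{-1/d}\le C\nu(\mathcal X).$$
The vector $W/\alpha$ lies in $B^{-1}\mathcal K=(B\mathcal X-B\mathcal X)^\circ$ and has Fisher information at most $2\alpha^2I$. Thus $\rho(B\mathcal X)\le C\nu(\mathcal X)$. Theorems 1 and 2 give Part 1.

If $\mathcal X$ is irreducible, so is $\mathcal K$. Then $A$ is scalar and $B=I$, which gives Part 2.

For Part 3, choose $a\in\mathcal X$ with positive coordinates and $\|a\|_1\ge\frac12\max_{\mathcal X}\|x\|_1$. The body contains $\prod_j[-a_j,a_j]$, so Lemma 4 gives the lower bound. Theorem 2 and (1) give the upper bound. ∎
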